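# How Many Sensors Should Transmit at Once? Sharp Limits for Remote Estimation with Multi-packet Reception under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of transmission powers to sensors that report to a remote Kalman filter through one receiver. Fading is Rayleigh, independent across sensors and slots, and unknown when the powers are chosen. A packet is decoded when its Signal-to-Interference-and-Noise Ratio exceeds $\alpha$. We prove that, if the receiver can cancel at most $c$ decoded signals, some optimal policy never activates more than $c+\lceil 1/\alpha\rceil$ sensors. This holds for every linear plant, all channel gains and finite sets of power levels, and every finite or discounted infinite horizon. The number cannot be lowered. In particular, without cancellation, orthogonal scheduling is optimal for all plants if and only if $\alpha\ge1$. With unlimited cancellation and a positive price on power, the number of active sensors is at most doubly logarithmic in the cost-to-go. We also show that this receiver needs a signal-to-noise ratio $(r!)^{1/\kappa}e^{O(r)}$ to decode $r$ packets with a fixed probability, where $\kappa$ is an explicit integer depending on $\alpha$. For $N$ identical independent observable plants with nonsingular process noise, equal gains and freely designed power levels, the least mean power meeting a fixed nontrivial error target is therefore $N^{(\varphi/\kappa+o(1))N}$. Here $\varphi$ is the sampling rate that one plant needs on a lossless link.

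## 1. Introduction

An estimator served by a shared wireless medium must decide in every slot which sensors transmit, and at what power. Much of the scheduling literature admits one sensor at a time, see e.g. [2][3][4]. Modern receivers can decode several superposed packets, and with Successive Interference Cancellation (SIC) they subtract each decoded signal before attempting the next. It is then natural to ask how many sensors should share a slot, and what it costs to let many of them do so.

Power allocation under interference has been studied as a game in [5] and over a one-step horizon in [6]. Pezzutto, Schenato and Dey [1] formulated it for a general linear plant, Rayleigh fading, and receivers with and without SIC. They gave conditions for the existence of a stationary optimal policy and described the one-step optimal action for decoupled plants. For two sensors with orthogonal outputs and a threshold $\alpha<1$, they showed that simultaneous transmission is optimal at some error covariance, and they stated the same for any number of sensors. With $N$ sensors and $M$ power levels, their algorithm searches all $M^N$ actions. Later works give stability conditions and learning-based policies for independent plants [7], and comparisons with time division for two Markov sources [8]. To our knowledge, no bound is known on the number of sensors that an optimal policy activates for a general plant and horizon.

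The communication literature has mostly examined the number of decoded packets. Its distribution for identically distributed received powers is derived in [9]. The boundary $\alpha(N-1)=1$ appears in the throughput analysis of symmetric Aloha [10], and SIC with many users of equal mean power is treated in [11]. Such results do not settle the estimation problem. The cost-to-go depends on *which* packets arrive *together*, and a group of measurements may be valuable only jointly.

This paper compares the full laws of the decoded sets, which yields conclusions valid for every plant. In the model of [1], extended to any number $c$ of cancellations, the main contributions are the following.

(i) For finite $c$, it is never useful to activate more than $c+\lceil1/\alpha\rceil$ sensors, and for some plants this many are needed (Theorem 4, Proposition 7). This determines when orthogonal scheduling is optimal for all plants, and leaves polynomially many actions for fixed $c$ and $\alpha$. It also shows that the statement of [1] recalled above fails without SIC when $N>\lceil1/\alpha\rceil$ and power has a positive price.

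(ii) For unlimited SIC and a positive power price, we bound the number of active sensors in terms of the cost-to-go, tightly up to an additive constant (Theorem 6). For finite horizons we give an approximate bound that does not involve the plant (Proposition 8).

(iii) For unlimited SIC and fixed $\alpha$, the power needed to deliver many packets in one slot is factorial in their number, and we find the exact exponent (Theorem 3). This gives the growth rate of the power needed to estimate many identical plants (Theorem 10).

All three rest on one coupling (Theorem 1), built from the lack-of-memory property behind Rényi's representation of order statistics [12]. Sec. 2 sets out the model and Sec. 3 studies the channel. Secs. 4 and 5 treat the infinite and the finite horizon, and Sec. 6 treats decoupled systems. Proofs are in the appendices.

## 2. Problem formulation

### 2.1 System model

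A plant is observed by $N$ sensors:
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k).\tag{1}$$
The initial state and the noises are Gaussian and independent. The noises are white, with covariances $Q\ge0$ and $R_i>0$. Let $D_k$ be the set of sensors decoded in slot $k$. The prediction error covariance obeys $P_{k+1}=g(P_k,D_k)$, where
$$g(P,S)=A\Big(P^{-1}+\sum_{i\in S}C_i'R_i^{-1}C_i\Big)^{-1}A'+Q,\tag{2}$$
extended by continuity to singular $P$. It follows directly from (2) that
$$P\le a\tilde P,\quad a\ge1,\quad S\supseteq\tilde S\quad\Longrightarrow\quad g(P,S)\le a\,g(\tilde P,\tilde S).\tag{3}$$

### 2.2 Channel model

Sensor $i$ uses a power $u_i$ from a finite set $\mathcal P_i$ containing $0$ and at least one positive level. For an action $u=(u_1,\dots,u_N)$ we write $|u|=\sum_iu_i$ and call $T(u)=\{i:u_i>0\}$ the *active set*. The action $u^S$ is obtained from $u$ by silencing the sensors outside $S$.

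The received power is $X_i=s_iu_ih_i$, where $s_i>0$ is constant. The gains $h_i$ are exponential with unit mean, and independent across sensors and slots and of the plant. For an active sensor, $X_i$ is thus exponential with rate $\lambda_i=1/(s_iu_i)$. The noise power is $\sigma^2>0$.

We denote by $\rho$ the largest available mean Signal-to-Noise Ratio (SNR) $s_iu_i/\sigma^2$, and by $p_{\min}$ the smallest positive power level. A *policy* selects the action $u(k)$ from $P_0$ and the past actions and arrivals, possibly at random.

### 2.3 Receiver model

The receiver can cancel up to $c\in\{0,1,\dots,\infty\}$ signals, strongest first. Suppose that $t$ sensors are active, and sort their received powers as $X_{(1)}>\dots>X_{(t)}$. Test $j$ is
$$X_{(j)}>\alpha\Big(\sigma^2+\sum_{l>c_j,\ l\ne j}X_{(l)}\Big),\qquad c_j=\min\{j-1,c\},\tag{4}$$
where $\alpha>0$. The packet of rank $j$ is decoded if tests $1,\dots,j$ hold. The resulting random set is denoted by $D(u)$. The cases $c=0$ and $c=\infty$ are the *simple receiver* and the *SIC receiver* of [1].

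Throughout the paper,
$$m=\lceil1/\alpha\rceil,\qquad \nu=c+m.\tag{5}$$
At most $\nu$ packets can be decoded. Indeed, a packet of rank $j>\nu$ faces at least $m$ stronger interferers, and $m\alpha\ge1$.

If $t\le\nu$, all $t$ packets are decoded with positive probability. Since $(m-1)\alpha<1$, this happens when the weakest $\min\{t,m\}$ powers are large and nearly equal and the others are widely separated above them.

## 3. Channel characterization

Although only $\nu$ packets can be decoded, activating more sensors could provide diversity, since the estimator does not know which channels are in a fade. The first result shows that under Rayleigh fading this never outweighs the added interference.

**Theorem 1.** *Let $\ell\ge m$ be an integer and let $u$ have more than $\ell$ active sensors. On one probability space one can define*

- *a decoded set $D$ distributed as $D(u)$,*
- *a random set $T'\subset T(u)$ with $|T'|=\ell$,*
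- *a set $D'$ which, given $T'$, is distributed as $D(u^{T'})$,*

*so that almost surely:*

*(a) if $\ell\ge\nu$, then $D\subseteq D'$;*

*(b) for every $c$, the set $D'$ contains the $\min\{|D|,\ell-m+1\}$ strongest members of $D$.*

**Proof.** See Appendix A.

No channel knowledge is needed to use the theorem. The estimator draws $T'$ from its marginal law, which depends only on $u$, and the retained sensors keep their powers.

**Remark 1.** The fading law matters. Let $\alpha\ge1$, and suppose that each gain is a large constant with probability $p<1/2$ and zero otherwise. The simple receiver decodes at most one packet. Yet two identical active sensors deliver a packet with probability $2p(1-p)>p$.

The following bounds do not depend on the number of active sensors.

**Lemma 2.** *For every $c$, every action and every integer $r\ge1$,*
$$\mathbb P(|D|\ge r)\le2m\exp\Big(-\frac{\alpha(1+\alpha)^{r-1}}{2\rho}\Big),\qquad \mathbb P(D=\emptyset)\ge\Big(1+\frac\rho\alpha\Big)^{-m}.\tag{6}$$
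*For $c=0$, put $\bar\alpha=\alpha/(1+\alpha)$. If $S\subseteq T(u)$ and $|S|\le m$, then*
$$\mathbb P(S\subseteq D)=\frac{e^{-\theta\sigma^2}}{1-\bar\alpha|S|}\prod_{i\in T(u)}\frac{\lambda_i}{\lambda_i+\theta},\qquad\theta=\frac{\bar\alpha\sum_{i\in S}\lambda_i}{1-\bar\alpha|S|}.\tag{7}$$

**Proof.** See Appendix A.

Formula (7) extends the two-sensor expressions in [1, Sec. 3].

We now turn to $c=\infty$, where power is the only limit on the number of decoded packets. Define
$$\kappa=\begin{cases}m(m+1)/2&\text{if }m\alpha>1,\\ m(m+3)/2&\text{if }m\alpha=1.\end{cases}\tag{8}$$
For instance, $\kappa=1$ for $\alpha>1$, $\kappa=2$ for $\alpha=1$, and $\kappa=3$ for $1/2<\alpha<1$.

**Theorem 3.** *Let $c=\infty$ and $\varepsilon\in(0,1)$. There is a constant $b=b(\alpha,\varepsilon)$ such that, for all large $r$:*

*(a) there are $r$ mean SNRs, each at most $e^{br}r^{r/\kappa}$, for which all $r$ packets are decoded with probability at least $1-\varepsilon$;*

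*(b) if all mean SNRs are at most $e^{-br}r^{r/\kappa}$, then $\mathbb P(|D|\ge r)\le\varepsilon$, however many sensors are active.*

**Proof.** See Appendix A.

Inverting these bounds, with freely chosen powers of mean SNR at most $\rho\to\infty$, the receiver can deliver $(1+o(1))\Theta(\rho)$ packets per slot and no more, where
$$\Theta(\rho)=\kappa\,\frac{\log\rho}{\log\log\rho}.\tag{9}$$
Without fading, an SNR of order $(1+\alpha)^r$ suffices for $r$ packets [17]. With fading, a single cluster of nearly equal received powers stops the decoder. Avoiding all such clusters forces the typical ratio of consecutive mean powers to grow as $r^{1/\kappa}$.

## 4. Optimal power allocation: infinite horizon

As in [1], the cost of a policy $U$ is
$$J(U,P_0)=\mathbb E\sum_{k=0}^{K-1}\beta^k\big(\operatorname{Tr}P_{k+1}+\mu|u(k)|\big),\qquad\mu\ge0.\tag{10}$$
Let $V_K$ be the optimal cost for a finite horizon $K$. In this section $K=\infty$ and $\beta\in(0,1)$, and the optimal cost is $V$, with values in $[0,\infty]$.

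Stage costs are nonnegative and the action set is finite. Hence [14] $V_K\uparrow V$, and $V(P)=\min_u\mathcal Q(P,u)$, where
$$\mathcal Q(P,u)=\mu|u|+\mathbb EF_P(D(u)),\qquad F_P(S)=\operatorname{Tr}g(P,S)+\beta V(g(P,S)).\tag{11}$$
We call the minimizers *optimal actions*. Every stationary policy that selects optimal actions is optimal [14].

The main result requires no assumption on the plant.

**Theorem 4.** *Let $c<\infty$.*

*(a) For every policy $U$ there is a randomized policy $U'$ that activates at most $\nu$ sensors per slot, and a coupling of the two under which $P'_k\le P_k$ and $u'_i(k)\le u_i(k)$ for all $i$ and $k$, almost surely.*

*(b) There is a deterministic stationary optimal policy that activates at most $\nu$ sensors per slot. If $\mu>0$ and $V(P)<\infty$, every optimal action at $P$ activates at most $\nu$ sensors.*

**Proof.** See Appendix B.

In part (a), primes mark the quantities generated by $U'$. Since the comparison holds on every sample path, it also covers the average cost, constraints on individual mean powers, and boundedness of any moment of the covariance.

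We call a policy *orthogonal* if it activates at most one sensor per slot, at any available power.

**Corollary 5.** *Consider the simple receiver with $N\ge2$, and fix the gains, the power levels, $\beta$ and $\mu$. An orthogonal optimal policy exists for every plant and initial covariance if and only if $\alpha\ge1$.*

**Proof.** See Appendix B.

**Remark 2.** The argument extends to unequal thresholds and spreading codes. Suppose that sensor $i$ is decoded when $X_i>n_i+(BX)_i$, where $n_i>0$ and $B$ is nonnegative with zero diagonal. Let $B_T$ be the submatrix of the active set. If its spectral radius is at least one, there is a nonzero $v\ge0$ with $B_Tv\ge v$. Subtract $Zv$ from $X$, where $Z=\min_{v_i>0}X_i/v_i$. This silences one sensor and preserves every successful test. By lack of memory, the other powers keep their joint law, given which sensor was silenced. By iteration, Theorem 4 holds with "at most $\nu$ sensors" replaced by "a set $T$ for which $B_T$ has spectral radius below one". This is the classical feasibility condition of power control *without* fading [13]. For individual thresholds $\alpha_i$, it reads $\sum_{i\in T}\alpha_i/(1+\alpha_i)<1$.

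For unlimited SIC, the bound involves the cost $G(P)=F_P(\emptyset)$ of receiving nothing.

**Theorem 6.** *Let $c=\infty$, $\mu>0$ and $V(P)<\infty$. If an optimal action at $P$ activates $t>m$ sensors, then*
$$t\le m+\log_{1+\alpha}\Big(\frac{2\rho}{\alpha}\log\frac{2m\,G(P)}{\mu p_{\min}}\Big).\tag{12}$$

**Proof.** See Appendix B.

If $V(I)<\infty$, then (3) implies that $G(P)$ grows at most linearly in $\operatorname{Tr}P$. Moreover, $G(P)$ cannot increase when sensors are added. For fixed $\rho$ and $p_{\min}$, the number of active sensors is therefore at most $\log_{1+\alpha}\log\operatorname{Tr}P+O(1)$ for large $P$, however many further sensors are installed.

Both bounds are sharp.

**Proposition 7.** *Fix the receiver, the gains, the power levels, $\beta$ and $\mu$, and a set $T$ of $t\le\nu$ sensors. There are a stable plant with $C_iC_j'=0$ for $i\ne j$ and an initial covariance $P_0$ such that, for any horizon, every optimal policy activates all of $T$ in every slot.*

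*Suppose in addition that $c=\infty$, $\mu>0$, and all sensors have the same gain and the same power set $\{0,p\}$. Then these plants can be chosen with $\log G(P_0)=O((1+\alpha)^t)$ as $t\to\infty$. Thus (12) is tight up to an additive constant.*

**Proof.** See Appendix B.

## 5. Optimal power allocation: finite horizon

Now let $K<\infty$ and $\beta\in(0,1]$. Denote by $V_K^\ell$ the optimal cost when at most $\ell$ sensors may be active in a slot.

**Proposition 8.** *For every plant and every $\mu\ge0$:*

*(a) If $c<\infty$, then $V_K^\nu=V_K$. If also $\mu>0$, no optimal action activates more than $\nu$ sensors.*

*(b) For every $c\le\infty$ and $\ell\ge m$, we have $V_K^\ell\le(1+\varepsilon_\ell)^KV_K$, where*
$$\varepsilon_\ell=2m\Big(1+\frac\rho\alpha\Big)^m\exp\Big(-\frac{\alpha(1+\alpha)^{\ell-m+1}}{2\rho}\Big).$$

**Proof.** See Appendix C.

The proposition in [1, Sec. 5] asserts, for $K=1$, on-off powers and $C_iC_j'=0$, that activating all sensors is optimal at some covariance. Its proof is given for $N=2$ and $\alpha<1$. By part (a), the assertion is false for the simple receiver whenever $\mu>0$ and $N>m$. At the value $\alpha=0.75$ used in [1], three simultaneous transmissions are then never optimal.

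Part (a) also removes the exponential search. With $M$ levels per sensor, at most $(NM)^\nu$ actions remain. For $c=0$, $\alpha=0.75$, $M=4$ and $N=20$, their number falls from $4^{20}\approx1.1\cdot10^{12}$ to $1771$.

For the simple receiver, the outcome probabilities follow from (7) by inclusion–exclusion, and at most $(N+1)^{mk}$ covariances are reachable at time $k$. For fixed $\alpha$ and $K$, dynamic programming therefore finds the exact optimum with polynomially many arithmetic operations and evaluations of the exponential.

For unlimited SIC with $\alpha$ and $\rho$ fixed, part (b) gives a small relative error $\varepsilon$ with $\log_{1+\alpha}\log(K/\varepsilon)+O(1)$ active sensors, uniformly over all plants.

At high SNR, unlimited SIC can be compared with classical sensor scheduling. Let $W_r$ be the least value of (10), with $\mu=0$, when any set of at most $r$ sensors can be read without loss in each slot.

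**Corollary 9.** *Let $c=\infty$ and $\mu=0$, and allow each sensor any mean SNR in $[0,\rho]$. Given $\alpha$, $K$ and $\delta,\varepsilon\in(0,1)$, there is $\rho_0$ such that, for all $\rho\ge\rho_0$, all $N$, all plants and all initial covariances,*
$$(1-\varepsilon)\,W_{(1+\delta)\Theta(\rho)}\le V_K\le W_{(1-\delta)\Theta(\rho)}+\varepsilon W_0 .$$

**Proof.** See Appendix C.

## 6. Special case: decoupled systems

We finally study the trade-off between mean error and mean power in a large network. The system consists of $N$ independent copies of a possibly unstable plant $(A_0,C_0,Q_0,R_0)$, each with its own sensor. We assume that $(A_0,C_0)$ is observable, $Q_0>0$, and all gains $s_i$ equal a fixed $s$.

Consider first one plant on a lossless link. Call a periodic reading schedule $\omega$ *admissible* if the resulting periodic system is detectable. Its Riccati equation then has a unique periodic positive semidefinite solution, and the associated filter is exponentially stable [15]. Let $\mathcal E(\omega)$ be the average trace of this solution, and let $f(\omega)$ be the fraction of slots with a reading. Define
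$$\varphi(d)=\inf\Big\{\sum_j\vartheta_jf(\omega_j):\ \sum_j\vartheta_j\mathcal E(\omega_j)\le d\Big\},$$
where the infimum is over finite convex combinations of admissible schedules.

Let $\bar P$ be the steady-state covariance when every slot is read. The nontrivial targets are
$$\operatorname{Tr}\bar P<d<\sum_{j\ge0}\operatorname{Tr}\big(A_0^jQ_0(A_0^j)'\big).\tag{13}$$
The right side is infinite unless $A_0$ is asymptotically stable.

Let $\Pi_N(d)$ be the infimum of the mean power $\limsup_K\frac1K\sum_{k<K}\mathbb E|u(k)|$ over all finite power sets and all policies that satisfy
$$\limsup_{K\to\infty}\frac1{NK}\sum_{k=1}^K\mathbb E\operatorname{Tr}P_k\le d.\tag{14}$$

**Theorem 10.** *Under the assumptions of this section and (13), $\varphi(d)>0$. If $c<\infty$ and $N>\nu/\varphi(d)$, no power suffices to meet (14). If $c=\infty$, then*
$$\lim_{N\to\infty}\frac{\log\Pi_N(d)}{N\log N}=\frac{\varphi(d)}{\kappa}.$$
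*This exponent is approached by periodic policies that use no acknowledgments.*

**Proof.** See Appendix D.

The plant enters the exponent only through $\varphi(d)$, and the receiver only through $\kappa$. Unlimited SIC can thus serve any number of plants, but at a factorial price.

**Remark 3.** Suppose that packets can be shortened, with the threshold tied to the rate by Shannon's formula. Splitting a slot into $r$ orthogonal sub-slots raises the threshold to $(1+\alpha)^r-1$. Under the same fading, a mean SNR of $(1+\alpha)^r/\varepsilon$ gives each packet a loss probability below $\varepsilon$. The schedules of Appendix D then meet (14) with power $e^{O(N)}$. For fixed $\alpha$ and large $N$, orthogonal access with shortened packets therefore needs less power than any allocation for the SIC receiver.

## 7. Conclusions

Under independent Rayleigh fading, a receiver with finitely many cancellations never benefits from more transmissions than it can decode, whatever the plant and the horizon. With unlimited SIC and priced power, optimal actions remain sparse. The power that this receiver needs to serve many sensors grows factorially, with an explicit exponent. Multi-antenna receivers and spatially correlated fading are not covered by our coupling.

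## Appendix A. Proofs of Sec. 3

In all appendices we normalize $\sigma^2=1$, so that $a_i=1/\lambda_i$ is the mean SNR. Ties between received powers have probability zero and are ignored.

**Proof of Theorem 1.** Draw the received powers under $u$, and let $D$ be the decoded set. Let $T'$ consist of the $\ell$ strongest sensors, and put
$$Z=X_{(\ell+1)},\qquad X_i'=X_i-Z\quad(i\in T').$$
Let $D'$ be the set decoded from the powers $(X'_i)_{i\in T'}$.

Fix a set $S\subset T(u)$ of size $\ell$, and condition on the powers outside $S$. Let $z$ be their maximum. The event $T'=S$ says that $X_i>z$ for all $i\in S$. Given this event, the variables $X_i-z$ are independent exponentials with rates $\lambda_i$, whatever the conditioning values. So $D'$ has the required conditional law.

The subtraction does not change the ranks within $T'$. Suppose that test $j\le\ell$ holds for $X$ and that $c_j+m\le\ell$. Its interferers include the $\ell-c_j$ ranks in $\{c_j+1,\dots,\ell+1\}\setminus\{j\}$. Hence
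$$X'_{(j)}+Z>\alpha\Big(1+\sum_{c_j<l\le\ell,\ l\ne j}X'_{(l)}\Big)+\alpha(\ell-c_j)Z.$$
Since $\alpha(\ell-c_j)\ge\alpha m\ge1$, test $j$ holds for $X'$.

If $\ell\ge\nu$, every decoded rank satisfies $j\le\nu\le\ell$ and $c_j+m\le\ell$. This proves (a). For any $c$, both conditions hold when $j\le\ell-m+1$. This proves (b). ∎

**Proof of Lemma 2.** Let $I_j=1+\sum_{l\ge j}X_{(l)}$. Test $j$ implies $X_{(j)}>\alpha I_{j+1}$, that is,
$$I_j>(1+\alpha)I_{j+1}.\tag{A.1}$$
If $|D|\ge r$, the power of the strongest sensor $i$ therefore exceeds both $z=\alpha(1+\alpha)^{r-1}$ and $\alpha\sum_{j\ne i}X_j$. It then exceeds their average. By lack of memory,
$$\mathbb P\Big(X_i>\frac z2+\frac\alpha2\sum_{j\ne i}X_j\Big)\le e^{-z/(2\rho)}\,\mathbb P\Big(X_i>\frac\alpha2\sum_{j\ne i}X_j\Big).$$
At most $\lceil2/\alpha\rceil\le2m$ of the events on the right occur together. Summing over $i$ gives the first bound in (6).

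If at most $m$ sensors are active, all received powers are below $\alpha$ with probability at least $(1-e^{-\alpha/\rho})^m\ge(1+\rho/\alpha)^{-m}$. Otherwise apply Theorem 1(b) with $\ell=m$, under which $D'=\emptyset$ implies $D=\emptyset$. This gives the second bound.

For (7), put $\xi_i=X_i-\bar\alpha I_1$ for $i\in S$, and $\xi_i=X_i$ for the other active sensors. This affine map has Jacobian $1-\bar\alpha|S|>0$, and
$$(1-\bar\alpha|S|)\,I_1=1+\sum_i\xi_i.$$
It sends the event $S\subseteq D$ onto the positive orthant. Also $\sum_i\lambda_iX_i=\theta+\sum_i(\lambda_i+\theta)\xi_i$. Integrating the density gives (7). ∎

**Proof of Theorem 3(a).** Let $H\ge1$ be a constant, and put
$$q=(Hr)^{1/\kappa},\qquad a_j=r^2q^j\quad(0\le j\le r).$$
Give sensor $j\ge1$ the mean SNR $a_j$, and represent the noise by $X_0=1$. Then $\mathbb EX_j^p\le p!\,a_j^p$ for all $j\ge0$ and all integers $p\ge1$. For $j\ge1$, the density of $X_j$ is at most $1/a_j$. Take $r$ so large that $q\ge2$. Constants implied by $O(\cdot)$ in this proof depend only on $\alpha$.

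The event $\Omega$ that all fading gains lie in $[r^{-2},r]$ has probability $1-o(1)$. On $\Omega$, the smallest value is $X_0$, and
$$X_j/X_l\ge q^{j-l}r^{-3}\ge q^{j-l-3\kappa}\qquad(j>l\ge0).$$
Sort all $r+1$ values in decreasing order, and set $X_{(l)}=0$ for $l>r+1$. The last inequality has two consequences.

First, indices more than $3\kappa$ apart appear in their natural order. So $m+2$ or fewer consecutive sorted values have indices within distance $6\kappa+m+1$ of each other. There are $O(r)$ such tuples of indices.

Second,
$$\sum_{l\ge j}X_{(l)}\le\Lambda X_{(j)},\qquad\Lambda=6\kappa+2.$$
Indeed, at most $6\kappa+1$ terms have an index within $3\kappa$ of that of $X_{(j)}$. The others sum to at most $X_{(j)}\sum_{i\ge1}q^{-i}\le X_{(j)}$.

Suppose now that $\Omega$ holds and some test $j\le r$ fails, so that $X_{(j)}\le\alpha\sum_{l>j}X_{(l)}$.

*Case $m\alpha>1$.* We have $X_{(j)}\le\alpha(m-1)X_{(j)}+\alpha\Lambda X_{(j+m)}$. Hence $X_{(j)}\le\Lambda'X_{(j+m)}$ with $\Lambda'=\alpha\Lambda/(1-(m-1)\alpha)$, and in particular $j+m\le r+1$. So one of the $O(r)$ tuples $i_0<\dots<i_m$ satisfies $X_{i_l}\le\Lambda'X_{i_0}$ for $1\le l\le m$. For a fixed tuple, this has unconditional probability at most
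$$\frac{\mathbb E(\Lambda'X_{i_0})^m}{a_{i_1}\cdots a_{i_m}}=O\big(q^{-(1+\dots+m)}\big)=O(q^{-\kappa}).$$

*Case $m\alpha=1$.* Now
$$0<\sum_{l=1}^m\big(X_{(j)}-X_{(j+l)}\big)\le\Lambda X_{(j+m+1)},$$
and in particular $j+m\le r$. So one of the $O(r)$ tuples, made of indices $1\le i_0<\dots<i_m$ and a further index $z$, satisfies $X_z\le X_{i_0}$ and $|X_{i_l}-X_{i_0}|\le\Lambda X_z$ for all $l$. For a fixed tuple, this has probability at most
$$\frac{(2\Lambda)^m\,\mathbb E[X_z^m;\,X_z\le X_{i_0}]}{a_{i_1}\cdots a_{i_m}}.$$
If $z<i_0$, the expectation is at most $m!\,(a_{i_0}/q)^m$, and the bound is $O(q^{-m-m(m+1)/2})$. If $z>i_0$, the expectation is at most $(m+1)!\,a_{i_0}^{m+1}/a_z$, and the bound is $O(q^{-(m+1)(m+2)/2})$. Both bounds are $O(q^{-\kappa})$.

In either case, some test fails with probability at most $O(rq^{-\kappa})+o(1)=O(1/H)+o(1)$. Choose $H$ large. The largest mean SNR is $r^2(Hr)^{r/\kappa}$, which proves (a). ∎

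If all packets are decoded and some sensors are then silenced, each remaining test has no more interference than before. The same powers therefore serve any number of sensors up to $r$.

**Proof of Theorem 3(b).** We show that there is $b_0=b_0(\alpha)>0$ such that, for $r\ge2m+2$ and mean SNRs at most $\rho$,
$$\mathbb P(|D|\ge r)\le\exp\Big(-b_0\,r\,(r\rho)^{-\kappa/(r-m-1)}\Big)+(r+m)e^{-\alpha r}.\tag{A.2}$$

By Theorem 1(b) with $\ell=r+m-1$, we may assume that at most $r+m-1$ sensors are active. A sensor with mean below $1/r$ is decoded with probability at most $e^{-\alpha r}$. If fewer than $r$ sensors have mean at least $1/r$, the second term of (A.2) is thus a valid bound. Otherwise, label $r$ sensors so that
$$1/r\le a_1\le\dots\le a_r\le\rho.$$

Call a set of sensors *blocked* if the power of its strongest member is at most $\alpha$ times the total power of its other members. The strongest member then fails its test, so no member is decoded. A blocked set of size at least $m+1$ therefore forces $|D|<r$.

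For $1\le i\le r-m-1$, let $\pi_i$ be the probability that $\{i,\dots,i+m+1\}$ contains such a set. We claim that
$$\pi_i\ge b_1\prod_{l\in L}\frac{a_i}{a_{i+l}}\tag{A.3}$$
for some $b_1=b_1(\alpha)>0$. Here $L=\{1,\dots,m\}$ if $m\alpha>1$, and $L=\{2,\dots,m+1\}$ if $m\alpha=1$. In both cases $\sum_{l\in L}l=\kappa$.

If $m\alpha>1$, put $\eta=\min\{1,m\alpha-1\}$. The sensors $i,\dots,i+m$ are blocked when all their powers lie in $[a_i,(1+\eta)a_i]$. On this interval the density of $X_{i+l}$ is at least $e^{-2}/a_{i+l}$, which gives (A.3).

If $m\alpha=1$, the sensors $i,\dots,i+m+1$ are blocked when
$$X_i\in[a_i,2a_i],\qquad X_{i+1}\in[2a_{i+1},3a_{i+1}],\qquad X_{i+l}\in\Big[X_{i+1},\,X_{i+1}+\frac{a_i}m\Big]\quad(l\in L).$$
Indeed, the largest power is at most $X_{i+1}+a_i/m$, and the others sum to at least $mX_{i+1}+a_i$. The first two conditions have constant probability. On the last intervals the densities are at least $e^{-4}/a_{i+l}$, which again gives (A.3).

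By telescoping,
$$\sum_i\sum_{l\in L}\log(a_{i+l}/a_i)\le\kappa\log(r\rho).$$
Jensen's inequality then yields
$$\sum_i\pi_i\ge b_1(r-m-1)(r\rho)^{-\kappa/(r-m-1)}.$$
Some residue class of $i$ modulo $m+2$ carries at least a fraction $1/(m+2)$ of this sum. The events in that class involve disjoint sets of sensors, so they are independent. Using $1-\pi_i\le e^{-\pi_i}$ and $r-m-1\ge r/2$, we obtain (A.2).

For $\rho=e^{-br}r^{r/\kappa}$, the right side of (A.2) tends to $\exp(-b_0e^{\kappa b})$ as $r\to\infty$. This is below $\varepsilon$ for large $b$. ∎

## Appendix B. Proofs of Sec. 4

By (3) and induction, each $V_K$ is nondecreasing and satisfies $V_K(aP)\le aV_K(P)$ for $a\ge1$. The same holds for $V$. In particular, $F_P$ is nonnegative and nonincreasing with respect to inclusion.

**Proof of Theorem 4.** (a) The policy $U'$ runs a simulated copy of $U$. If the copy requests an action $u$ with at most $\nu$ active sensors, $U'$ applies $u$ and reports the outcome to the copy.

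Otherwise, $U'$ draws $T'$ as in Theorem 1 with $\ell=\nu$, applies $u^{T'}$, and observes the decoded set $D'$. It then draws $D$ from its conditional law given $(T',D')$ and reports $D$ to the copy.

Given the past, the reported set has the law of $D(u)$. The copy therefore evolves as $U$ does. In every slot $D\subseteq D'$, so (3) gives $P'_k\le P_k$ by induction. The powers are ordered by construction.

(b) If $u$ activates more than $\nu$ sensors, Theorem 1(a) gives
$$\mathbb E\,\mathcal Q(P,u^{T'})\le\mathcal Q(P,u)-\mu p_{\min}.$$
Some realization of $T'$ satisfies the same inequality. The minimum of $\mathcal Q(P,\cdot)$ is therefore attained with at most $\nu$ active sensors. If $\mu>0$ and the minimum is finite, it is attained only by such actions. ∎

**Proof of Corollary 5.** If $\alpha\ge1$, then $\nu=1$ and Theorem 4 applies. If $\alpha<1$, then $\nu\ge2$ and Proposition 7, proved below, applies with $t=2$. ∎

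**Proof of Theorem 6.** Since $\mathbb P(D=\emptyset)>0$ and $V(P)<\infty$, the value $G(P)$ is finite. Let $u$ be optimal, and apply Theorem 1(b) with $\ell=t-1$. Then $D\subseteq D'$ unless $|D|\ge t-m+1$. Since $0\le F_P\le G(P)$,
$$0\le\mathbb E\,\mathcal Q(P,u^{T'})-\mathcal Q(P,u)\le-\mu p_{\min}+G(P)\,\mathbb P(|D|\ge t-m+1).$$
Inserting (6) and rearranging gives (12). ∎

**Proof of Proposition 7.** Label $T=\{1,\dots,t\}$ and fix an action $\bar u$ with active set $T$. By Sec. 2.3, $\pi=\mathbb P(D(\bar u)=T)>0$. Put
$$\mathbf e=\frac{(1,\dots,1)'}{\sqrt t},\qquad\tau=\frac{4t}\pi,\qquad\Sigma=I+\tau(I-\mathbf e\mathbf e'),\qquad\xi^2=1+\frac{4\mu|\bar u|}\pi .$$
Consider the plant of dimension $t+1$ with
$$A=\begin{bmatrix}0&0\\ \xi\mathbf e'&0\end{bmatrix},\qquad Q=P_0=\begin{bmatrix}\Sigma&0\\0&1\end{bmatrix}.$$
Sensor $i\in T$ measures coordinate $i$ with $R_i=1$. The other sensors have $C_i=0$.

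If $P$ is block diagonal with first block $\Sigma$, then
$$g(P,S)=\operatorname{diag}\big(\Sigma,\ 1+\xi^2\phi(S\cap T)\big),$$
where, since $\Sigma\mathbf e=\mathbf e$,
$$\phi(S)=1-\mathbf e_S'(\Sigma_{SS}+I)^{-1}\mathbf e_S .$$
An action thus has no effect on later stage costs. An optimal policy must minimize $\xi^2\,\mathbb E\phi(D(u)\cap T)+\mu|u|$ in every slot.

We have $\phi\le1$ and $\phi(T)=1/2$. For $S\subsetneq T$, we have $\Sigma_{SS}\ge(\tau/t)I$, so $\phi(S)\ge1-\pi/4$. An action that silences a member of $T$ therefore costs at least $\xi^2(1-\pi/4)$. The action $\bar u$ costs at most $\xi^2(1-\pi/2)+\mu|\bar u|$, which is strictly less. This proves the first claim.

For the second claim, the policy that never transmits gives
$$G(P_0)\le\frac{\operatorname{Tr}\Sigma+1+\xi^2}{1-\beta}=O(t^2/\pi).$$
Put $z_1=1+\alpha+1/\alpha$ and $z_j=z_1(1+\alpha)^{j-1}$. The intervals $(z_j-1,z_j)$ are disjoint, and
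$$\alpha\Big(1+\sum_{l<j}z_l\Big)=z_j-z_1+\alpha<z_j-1.$$
So all packets are decoded when $X_j\in(z_j-1,z_j)$ for every $j$. Hence
$$\pi\ge(1-e^{-1/\rho})^t\exp\Big(-\sum_{j\le t}z_j/\rho\Big),$$
and $\log(1/\pi)=O((1+\alpha)^t)$. ∎

## Appendix C. Proofs of Sec. 5

**Proof of Proposition 8.** Define $F_P$ as in (11) with $V_{K-1}$ in place of $V$. It is nonnegative and nonincreasing. Part (a) follows by induction on $K$ from the argument for Theorem 4(b).

For (b), let $u$ activate more than $\ell$ sensors. Theorem 1(b) and (6) give
$$\begin{aligned}\mathbb EF_P(D')&\le\mathbb EF_P(D)+F_P(\emptyset)\,\mathbb P(|D|\ge\ell-m+2)\\&\le\mathbb EF_P(D)+\varepsilon_\ell\,F_P(\emptyset)\,\mathbb P(D=\emptyset)\\&\le(1+\varepsilon_\ell)\,\mathbb EF_P(D).\end{aligned}$$
The power does not increase. Restricting one Bellman minimization to $\ell$ active sensors thus loses at most a factor $1+\varepsilon_\ell$. Induction on $K$ completes the proof. ∎

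**Proof of Corollary 9.** If $r\sim a\,\Theta(\rho)$ for a constant $a>0$, then $\kappa^{-1}r\log r+O(r)\sim a\log\rho$. Apply Theorem 3 with $\varepsilon/K$ in place of $\varepsilon$, and take $\rho$ large.

Under any policy, with probability at least $1-\varepsilon$, no slot delivers more than $(1+\delta)\Theta(\rho)$ packets. On this event the realized cost is at least $W_{(1+\delta)\Theta(\rho)}$. This gives the lower bound.

For the upper bound, transmit an optimal schedule for $W_{(1-\delta)\Theta(\rho)}$ with the powers of Theorem 3(a). With probability at least $1-\varepsilon$, nothing is lost. By (3), the realized cost never exceeds $W_0$. ∎

## Appendix D. Proofs of Sec. 6

**Proof of Theorem 10.** The function $\varphi$ is convex and finite on $(\operatorname{Tr}\bar P,\infty)$, hence continuous there.

By (13), there is $j$ with $d_j:=\sum_{i<j}\operatorname{Tr}(A_0^iQ_0(A_0^i)')>d$. Under a schedule $\omega$, at least a fraction $1-jf(\omega)$ of the slots follow $j$ slots without readings. Thus $\mathcal E(\omega)\ge(1-jf(\omega))d_j$, and
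$$\varphi(d)\ge(1-d/d_j)/j>0.$$

*Step 1: the number of packets required.* We show that (14) implies
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E|D_k|\ge N\varphi(d).\tag{D.1}$$
The reduction to periodic schedules follows the idea of [3][4].

Let $g_1$ be the update of one plant with a reading, and let $n_0$ be the dimension of that plant. By observability, $g_1^{n_0}(P)$ is bounded uniformly in $P\ge0$. The iterates of $g_1$ converge to $\bar P>0$ from every initial value [16]. By monotonicity, given $\eta>0$ there is $k_0\ge n_0$ such that
$$\bar P/(1+\eta)\le g_1^{k_0}(P)\le(1+\eta)\bar P\qquad\text{for all }P\ge0.$$
Write $P_{i,k}$ for the covariance of plant $i$. By (3), $P_{i,k_0}\ge\bar P/(1+\eta)$, whatever the arrivals.

Form a schedule $\omega_i$ of period $K$ from the arrivals of plant $i$ in slots $k_0,\dots,K-1$, followed by $k_0$ readings. It is admissible. Its periodic solution starts each period below $(1+\eta)\bar P\le(1+\eta)^2P_{i,k_0}$. By (3),
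$$K\mathcal E(\omega_i)\le(1+\eta)^2\sum_{k=1}^K\operatorname{Tr}P_{i,k}+b_2(1+\operatorname{Tr}P_{i,K}),$$
where the last term bounds the appended slots and $b_2$ does not depend on $K$. Also,
$$K\sum_if(\omega_i)\le Nk_0+\sum_{k<K}|D_k|.$$

By (14), there are arbitrarily large $K$ with $\mathbb E\operatorname{Tr}P_K\le N(d+1)$. Averaging over $i$ and over the arrivals gives a finite convex combination of admissible schedules. Along these $K$, its mean error is at most $(1+\eta)^2d+o(1)$. Letting $K\to\infty$ and then $\eta\to0$ proves (D.1).

For finite $c$ we have $|D_k|\le\nu$, so (D.1) proves the claim for that case. From now on, $c=\infty$.

*Step 2: lower bound on the power.* Consider any random action with $\mathbb E\sum_iX_i\le w$. We show that, uniformly over such actions,
$$\mathbb E|D|\le(1+o(1))\,\Theta(w)\qquad(w\to\infty).\tag{D.2}$$

By (A.1), $|D|\le\log_{1+\alpha}(1+\sum_iX_i)$. Since $\log^2(e+x)$ is concave on $x\ge0$, we get $\mathbb E|D|^2=O(\log^2w)$.

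Fix $\delta\in(0,1)$, and put $\rho=w\log^2w$ and $r=\lceil(1+\delta)\Theta(\rho)\rceil$. By Markov's inequality, the action has a mean SNR above $\rho$ with probability at most $1/\log^2w$. For the other actions, (A.2) gives
$$\mathbb P(|D|\ge r)\le\exp\big(-r^{\delta/(1+\delta)+o(1)}\big)=o(1/\log^2w).$$
The Cauchy–Schwarz inequality now yields
$$\mathbb E|D|\le r+\big(\mathbb E|D|^2\,\mathbb P(|D|\ge r)\big)^{1/2}=r+O(1).$$
Since $\Theta(\rho)\sim\Theta(w)$ and $\delta$ is arbitrary, (D.2) follows.

Now let $\log w=(1-\delta)\kappa^{-1}\varphi(d)N\log N$, and suppose that a policy has mean power below $w/s$. Apply (D.2) to a slot chosen uniformly among the first $K$, with $K$ large. The left side of (D.1) is then at most $(1-\delta+o(1))N\varphi(d)$. For large $N$, the policy cannot meet (14). This proves the lower bound.

*Step 3: upper bound on the power.* Fix $\delta>0$. By continuity of $\varphi$, there is a finite convex combination with
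$$\sum_j\vartheta_j\mathcal E(\omega_j)<d,\qquad\sum_j\vartheta_jf(\omega_j)\le\varphi(d)+\delta.$$

Suppose that each reading of $\omega_j$ is lost with probability $\varepsilon$, independently over time. As in [18], compare with a filter with fixed gains. It uses the periodic gains of the lossless filter when a packet arrives, and gain zero otherwise. Its error second moment obeys a periodic affine recursion whose coefficients are continuous in $\varepsilon$. At $\varepsilon=0$, the linear part over one period has spectral radius below one. For small $\varepsilon$, the recursion therefore converges to a periodic solution, whose average trace tends to $\mathcal E(\omega_j)$ as $\varepsilon\to0$.

The Kalman filter does at least as well, and by (3) smaller loss probabilities can only help. Fix $\varepsilon>0$ so that the $\vartheta$-weighted error remains strictly below $d$. This choice does not depend on $N$.

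Assign $\vartheta_jN+O(1)$ plants to $\omega_j$, spread evenly over its phases. Each slot then has at most $r=(\varphi(d)+\delta)N+O(1)$ active sensors. Give them the powers of Theorem 3(a). The policy is periodic and uses no acknowledgments, so losses are independent across slots. Each loss has probability at most $\varepsilon$, and (14) holds for large $N$.

The total power is at most $re^{br}r^{r/\kappa}/s$. Its logarithm is $(\varphi(d)+\delta+o(1))\kappa^{-1}N\log N$. Letting $\delta\to0$ concludes the proof. ∎
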